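# A LIMIT ON IMPROVING SUBGRADIENT PROJECTION FOR EXPONENTIAL-TYPE FUNCTIONS BY STRONGLY ATTRACTING METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yamagishi and Yamada deepened the subgradient projection for an exponential-type function by composing the function with a logarithm. The resulting operator remains 1-strongly attracting. In this paper, we determine how much further improvement this property permits. The task is to bring the exponential loss of normalized data with Euclidean margin $\gamma$ within twice a level $\rho$, starting from the origin. We study the worst case for fixed $\gamma$ as $\rho\to0$, with unrestricted dimension and at most $\exp\sqrt{\log(1/\rho)}$ samples. To leading order, every 1-strongly attracting first-order method, even with randomization and unlimited memory, needs $\frac{1-\gamma^2}{2\gamma^2}\log\log(1/\rho)$ steps. The logarithmic composition has the optimal leading term among such methods that move along the current gradient. Averaging past tangent planes gains a further factor that tends to two as $\gamma\to0$, which matches the lower bound. The attraction constant 1 is a sharp threshold: for every smaller positive constant, the optimal number of steps stays bounded as $\rho\to0$.

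**Index Terms—** strongly attracting mapping, subgradient projection, oracle complexity, exponential loss, boosting

## 1. INTRODUCTION

Given a closed half-space containing the level set of a convex function, the projection onto it moves a point no farther from any point of that set. More precisely, each squared distance decreases by at least the squared length of the step, and the step is called *1-strongly attracting*. This property underlies the convergence theory of the subgradient projection [2, 4]. It is shared by methods that project onto an intersection or an average of earlier half-spaces [5, 6].

Yamagishi and Yamada [1] obtained deeper half-spaces by replacing a function $f$ with a convex composite $h\circ f$ having the same level set. For the exponential loss with a prescribed level $\rho$, they took a logarithm for $h$ and observed a clear speed-up in a boosting experiment. Their comparison theorem concerns a single step. It leaves open how many steps are needed, and whether another composition, or a method with memory, could be much faster.

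For separable data with margin $\gamma$, the classical analysis of Polyak and Goffin [2, 3] bounds the number of steps of the logarithmic design by about $2\gamma^{-2}\log\log(1/\rho)$. Lower bounds for finding a separator [7, 8] do not depend on $\rho$. Indeed, Zhang, Wu, Lin and Bartlett [7] showed that averaged gradient descent with very long steps reaches any level in $O(\gamma^{-2})$ steps. Lower bounds that grow with the accuracy are available for particular iterations, such as gradient descent with nonincreasing loss [7], the Polyak step [9], and a model projection algorithm [10]. To our knowledge, none has been established for all strongly attracting methods on the exponential loss.

The goal of this paper is to give such a bound, together with methods that attain it. We start at the origin, fix $\gamma\in(0,1)$, and let $\rho\to0$. We allow any dimension and at most $\exp\sqrt{\log(1/\rho)}$ samples of norm at most one. In this setting, we construct a data set on which every 1-strongly attracting first-order method needs
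$$(1-o(1))\,\frac{1-\gamma^2}{2\gamma^2}\,\log\log\frac1\rho$$
steps. We then show that projection onto an averaged tangent plane attains this bound up to a factor $1+O(\gamma^{2/3})$. For steps along the current gradient, the optimal coefficient of $\log\log(1/\rho)$ is exactly $-1/\log(1-\gamma^2)$, and the operator of [1] attains it. Thus no other composition improves its leading term, while memory improves it by a factor of two in the limit of small margins.

Finally, we vary the attraction constant $\nu$. The optimal coefficient is asymptotic to $1/(2\gamma^2)$ as $\gamma\to0$ for every fixed $\nu\ge1$. For every $\nu\in(0,1)$, the growth in $1/\rho$ disappears.

## 2. PRELIMINARIES

Let $\mathcal H=\ell^2$, which contains every $\mathbb R^d$. Fix $\gamma\in(0,1)$ and $\nu>0$. For small $\rho>0$, put
$$\lambda:=\frac{2}{1+\nu},\qquad \Lambda:=\log\frac1\rho,\qquad L:=\log\Lambda .$$
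Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to0$, with constants depending only on $\gamma$ and $\nu$.

Let $\mathcal E=\mathcal E(\gamma,\rho)$ be the class of functions
$$f(x)=\sum_{i=1}^m\exp\langle a_i,x\rangle-\rho$$
such that $\log m\le\sqrt\Lambda$, $\|a_i\|\le1$, and $\langle a_i,u\rangle\le-\gamma$ for all $i$ and some unit vector $u$. Write $C:=\operatorname{lev}_{\le0}f=\{x\mid f(x)\le0\}$. The composite function proposed in [1] is
$$g:=h_E\circ f=\Lambda+\log\sum_{i=1}^m\exp\langle a_i,\cdot\rangle,\qquad h_E(r):=\log\frac{r+\rho}{\rho}.$$
It is convex and has level set $C\neq\varnothing$. Since $-g'(x)$ is a convex combination of the vectors $-a_i$, we have
$$\|g'(x)\|\le1,\qquad \langle -g'(x),u\rangle\ge\gamma. \tag{1}$$

A *first-order method* starts from $x_0=0$ and chooses $x_{k+1}\in\mathcal H$ as a function of $(f(x_j),f'(x_j))_{j\le k}$ and a random seed. It may know $\gamma,\rho,\nu$ and $m$. It is *$\nu$-strongly attracting* if, for each $f\in\mathcal E$, with probability one,
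$$\nu\|x_{k+1}-x_k\|^2\le\|x_k-y\|^2-\|x_{k+1}-y\|^2\qquad(\forall k,\ \forall y\in C).$$
With $d_k:=x_{k+1}-x_k$, this is equivalent to
$$\|d_k\|^2\le\lambda\langle d_k,y-x_k\rangle\qquad(\forall k,\ \forall y\in C). \tag{2}$$
A method is of *gradient type* if $d_k\in\mathbb Rf'(x_k)$ for all $k$. Its step lengths may depend on the whole history.

We count the steps needed to bring the loss $f+\rho$ down to $2\rho$:
$$N(f):=\inf\{k\mid f(x_k)\le\rho\}=\inf\{k\mid g(x_k)\le\log2\}.$$
We also write $v_k:=g(x_k)$ and $\underline v_k:=\min_{j\le k}v_j$. Note that $\Lambda\le v_0=\Lambda+\log m\le2\Lambda$.

**Fact 1** (see [1, 4]). *Let $\ell\le g$ be an affine function with gradient $-s\ne0$ and $\ell(x_k)>0$. Then $d_k=\eta s$ satisfies (2) whenever $0\le\eta\le\lambda\ell(x_k)/\|s\|^2$.*

Indeed, $\ell(y)\le0$ gives $\langle s,y-x_k\rangle\ge\ell(x_k)$ for $y\in C$. Taking the tangent plane of $g$ and the largest $\eta$ gives the iteration of [1]:
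$$x_{k+1}=x_k+\lambda\big(T_{sp(h_E\circ f)}(x_k)-x_k\big)=x_k-\lambda\frac{g(x_k)}{\|g'(x_k)\|^2}\,g'(x_k). \tag{3}$$
This iteration, and those designed below, are stopped at time $N(f)$.

## 3. LOWER BOUNDS FOR STRONGLY ATTRACTING METHODS

### 3.1. Key observation and a hard example

An attracting method can increase the coefficient of a sample, but it can never decrease it.

**Proposition 1.** *Every step satisfying (2) is a nonnegative combination of $-a_1,\dots,-a_m$.*

*Proof.* Take $y\in C$ and any $w$ with $\langle a_i,w\rangle\le0$ for all $i$. Then $y+tw\in C$ for all $t\ge0$. Letting $t\to\infty$ in (2) gives $\langle d_k,w\rangle\ge0$. The claim follows from Farkas' lemma. ∎

The next example uses geometric multiplicities to make the gradient telescope, a device from the separability lower bound in [7]. Here the samples share a common component, and the ratio of the multiplicities grows with $\Lambda$.

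**Example 1.** Let $u,e_0,\dots,e_n$ be orthonormal, and put
$$M:=\Big\lceil\frac{4\Lambda}{\gamma^2}\Big\rceil,\qquad \sigma^2:=(1-\gamma^2)\frac{(M-1)^2}{M^2+1},\qquad b_i:=\gamma u+\sigma e_i .$$
Define
$$z_i:=\frac{Mb_i-b_{i+1}}{M-1},\quad c_i:=(M-1)M^{n-1-i}\quad(0\le i<n),\qquad z_n:=b_n,\quad c_n:=1,$$
and
$$f(x):=\sum_{i=0}^n c_i\exp(-\langle z_i,x\rangle)-\rho .$$
Thus the sample $-z_i$ is repeated $c_i$ times, and $m=M^n$. The $z_i$ are linearly independent, with $\|z_i\|\le1$ and $\langle z_i,u\rangle=\gamma$. Hence $f\in\mathcal E$ whenever $n\log M\le\sqrt\Lambda$. Direct computation gives
$$\sum_{i\ge k}c_iz_i=M^{n-k}b_k, \tag{4}$$
as well as $\|z_i\|^2\ge\gamma^2+\sigma^2$ and $\langle z_i,z_j\rangle\ge\gamma^2-1/M$ for $i\ne j$. Consequently, if $\xi_j\ge0$ and $S:=\sum_j\xi_j\le M$, then
$$\Big\langle z_i,\sum_j\xi_jz_j\Big\rangle\ge\gamma^2S+\sigma^2\xi_i-1. \tag{5}$$

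Let $\mathcal B_k:=\operatorname{span}\{b_0,\dots,b_{k-1}\}$, with $\mathcal B_0=\{0\}$. We have not required a method to stay in the span of its gradients. A rotation argument in the manner of [11], combined with Proposition 1, makes such a requirement unnecessary.

**Proposition 2.** *Suppose that the function of Example 1 belongs to $\mathcal E$. On this function, every $\nu$-strongly attracting first-order method satisfies $x_k\in\mathcal B_k$ for $0\le k\le n$, with probability one.*

*Proof.* If $x\in\mathcal B_k$, then $\langle z_i,x\rangle=\gamma\langle u,x\rangle$ for all $i\ge k$. By (4), it follows that $f'(x)\in\mathcal B_{k+1}$.

For each $k<n$, fix an orthogonal map $Q_k$ that is the identity on $\mathcal B_{k+1}$ and sends $\mathcal B_{n+1}\cap\mathcal B_{k+1}^\perp$ into $\mathcal B_{n+1}^\perp$. The functions $f_k:=f\circ Q_k^{-1}$ belong to $\mathcal E$. For almost every seed, (2) holds on all the finitely many functions $f,f_0,\dots,f_{n-1}$. Fix such a seed.

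Suppose that $x_j\in\mathcal B_j$ for all $j\le k$, where $k<n$. Then $Q_k$ fixes each $x_j$ and each $f'(x_j)$. Hence $f$ and $f_k$ have the same values and gradients at $x_0,\dots,x_k$, and the method takes the same step $d_k$ on both. Applying Proposition 1 to each function gives
$$d_k\in\mathcal B_{n+1}\cap Q_k\mathcal B_{n+1}=\mathcal B_{k+1}.$$
This completes the induction. ∎

### 3.2. The lower bounds

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\nu>0$, and let $\rho$ be sufficiently small. For each statement below, there is one function $f\in\mathcal E$, of the form in Example 1, on which the statement holds with probability one for every $\nu$-strongly attracting first-order method.*

1. *If $\nu\ge1$, then*
$$N(f)\ge\frac{1-\gamma^2}{2\gamma^2}\,(L-5\log L).$$
2. *If $\nu\ge1$ and the method is of gradient type, then*
$$N(f)\ge\frac{L-5\log L}{-\log(1-\lambda\gamma^2)}.$$
3. *For every $\nu>0$, we have $N(f)\ge\gamma^{-2}-1$.*

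*Proof.* We shall choose $n=O(L)$. Then $\log m=O(L^2)$, so $f\in\mathcal E$ for small $\rho$. Put
$$\kappa:=\frac{\gamma^2}{\sigma^2}=\frac{\gamma^2}{1-\gamma^2}+O(1/\Lambda).$$

*Step 1: coordinates.* By Proposition 1, we can write $x_k=\sum_i\xi_{k,i}z_i$, where $\xi_{0,i}=0$ and $\delta_{k,i}:=\xi_{k+1,i}-\xi_{k,i}\ge0$. Set
$$S_k:=\sum_i\xi_{k,i},\qquad V_k:=v_0+1-\gamma^2S_k,\qquad y^*:=\frac{v_0}{\gamma}u .$$
We have $g(y^*)=0$, so $\|x_k-y^*\|\le\|y^*\|$. Therefore $\gamma S_k=\langle u,x_k\rangle\le2v_0/\gamma$, which gives $S_k\le M$. Now (5) yields
$$\langle z_i,y^*-x_k\rangle\le V_k-\sigma^2\xi_{k,i}. \tag{6}$$
For $k\le n$, Proposition 2 gives $\langle z_n,x_k\rangle=\gamma^2S_k$. Keeping only the last term of the loss, we obtain
$$g(x_k)\ge\Lambda-\gamma^2S_k=V_k-1-\log m\qquad(k\le n). \tag{7}$$

*Step 2: a potential for arbitrary steps.* Let $\nu\ge1$, so that $\lambda\le1$. Interpolate $x,\xi,S,V$ linearly between integer times. By (2), $\langle d_k,y^*-x\rangle\ge0$ at every point $x$ of the segment $[x_k,x_{k+1}]$. Inequality (6) also holds along this segment. Hence
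$$\sum_i\delta_{k,i}\,(V-\sigma^2\xi_i)\ge0 \tag{8}$$
along the segment. At the end of a nonzero step, (8) forces $V_{k+1}>0$. Thus $V$ stays positive, and it is nonincreasing.

Define
$$r_i:=\frac{\sigma^2\xi_i}{V},\qquad \Phi:=\frac12\sum_{i=0}^n(2-r_i)_+^2,$$
where $(t)_+:=\max\{t,0\}$. Since $\dot r_i\ge\sigma^2\dot\xi_i/V\ge0$, we have
$$-\dot\Phi=\sum_i(2-r_i)_+\dot r_i\ \ge\ \frac{\sigma^2}{V}\sum_i(2-r_i)\dot\xi_i\ \ge\ \frac{\sigma^2\dot S}{V}=-\frac1\kappa\frac{\dot V}{V}.$$
The second inequality is (8), written as $\sum_i(1-r_i)\dot\xi_i\ge0$. Initially $\Phi=2(n+1)$, and $\Phi\ge0$ at all times. Integration gives
$$V_k\ge V_0\,e^{-2\kappa(n+1)}\qquad(\forall k). \tag{9}$$

*Step 3: steps along the gradient.* Suppose in addition that the method is of gradient type, and let $k<n$. Then $\delta_{k,i}=t_kp_{k,i}$, where $t_k:=S_{k+1}-S_k\le M$ and
$$p_{k,i}:=\frac{c_ie^{-\langle z_i,x_k\rangle}}{\sum_jc_je^{-\langle z_j,x_k\rangle}}\le m\,e^{\langle z_n-z_i,x_k\rangle}\le m\,e^{1-\sigma^2\xi_{k,i}}$$
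by (5). Put $D:=\sigma^{-2}(1+\log(mM))\ge1$ and $E:=(n+1)D$. Once $\xi_{k,i}>D$, we have $p_{k,i}\le1/M$ and hence $\delta_{k,i}\le1$. Each coordinate therefore receives at most one increment larger than $D$. The numbers $n_k:=\#\{i\mid\delta_{k,i}>D\}$ thus satisfy $\sum_{k<n}n_k\le n+1$.

If $n_k\ge1$, the Cauchy–Schwarz inequality gives
$$\sum_i\delta_{k,i}^2\ge\frac{(t_k-E)_+^2}{n_k}\ge\frac{t_k^2-2Et_k}{n_k}.$$
Applying (5) to $d_k$, and then using (2) and (6), we obtain
$$\gamma^2t_k^2+\sigma^2\,\frac{t_k^2-2Et_k}{n_k}-t_k\le\|d_k\|^2\le\lambda t_kV_k .$$
Hence $t_k(\gamma^2+\sigma^2/n_k)\le\lambda V_k+3E$, and so
$$V_{k+1}=V_k-\gamma^2t_k\ge\Big(1-\lambda+\frac{\lambda}{1+n_k\kappa}\Big)V_k-3E .$$
This also holds for $n_k=0$, because then $t_k\le E$.

Put $q:=1-\lambda+\lambda/(1+\kappa)=1-\lambda\gamma^2+O(1/\Lambda)$. Since $\lambda\le1$, the inequalities of Bernoulli and Jensen give
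$$1-\lambda+\frac{\lambda}{1+n_k\kappa}\ge1-\lambda+\lambda(1+\kappa)^{-n_k}\ge q^{n_k}.$$
Iterating, we find
$$V_k\ge V_0\,q^{n+1}-3nE\qquad(k\le n), \tag{10}$$
where $nE=O(L^4)$.

*Step 4: choice of $n$.* For statement 1, let $c:=2\gamma^2/(1-\gamma^2)$. For statement 2, let $c:=-\log(1-\lambda\gamma^2)$. Take $n:=\lfloor(L-5\log L)/c\rfloor$. Since $V_0\ge e^L$, combining (7) with (9) or (10) gives
$$g(x_k)\ge(1-o(1))e^{-c}L^5-O(L^4)>\log2\qquad(k\le n).$$
Therefore $N(f)\ge n+1$, which proves both statements.

For statement 3, take $n:=\lceil\gamma^{-2}\rceil$. Clearly $g(x_0)>\log 2$. Let $1\le k<\gamma^{-2}-1$. Since $x_k\in\mathcal B_k$ and $\|x_k-y^*\|\le\|y^*\|$,
$$S_k^2(\gamma^2+\sigma^2/k)\le\|x_k\|^2\le2\langle x_k,y^*\rangle=2v_0S_k .$$
By (7), $g(x_k)\ge\Lambda-2v_0k\kappa/(1+k\kappa)$. This tends to infinity, because $v_0/\Lambda\to1$ and $k\kappa$ has a limit smaller than one. ∎

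**Remark 1.**

1. The hard function has only $O(L)$ distinct samples, and the proof uses a space of dimension $2n+2=O(L)$.
2. For steps along the gradient, $x_k\in\mathcal B_k$ follows from (4) alone. Statement 2 therefore holds even if the step lengths are chosen with full knowledge of $f$. In particular, it covers every admissible composition in [1], including one tailored to $f$ and changed at each step.

## 4. DESIGN OF METHODS MATCHING THE LOWER BOUNDS

### 4.1. A progress inequality

The usual estimate through the distance to $C$ is too weak to match Theorem 1. We use instead the moving reference points of Zamani and Glineur [12, Lemma 2.1], with weights adapted to the record values of $g$. Define the nondecreasing function
$$\chi(t):=t-\tfrac14\log(1+4t)-\tfrac34\qquad(t\ge0).$$

**Proposition 3.** *Let $\omega>0$ and $v_0,\dots,v_N>0$. For $0\le k\le N$, suppose that $\ell_k\le g$ is affine with gradient $-s_k$, that $\langle s_k,u\rangle\ge\gamma$, and that $x_{k+1}=x_k+\eta_ks_k$, where $\eta_k>0$ and*
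$$\eta_k\|s_k\|^2\le\omega\underline v_k+2\big(\ell_k(x_k)-\underline v_k\big). \tag{11}$$
*Then, with $T:=\sum_{k=0}^N\eta_k/(\omega\underline v_k)$,*
$$\sum_{k<N}\Big(1-\frac{\underline v_{k+1}}{\underline v_k}\Big)\ge\omega\,\chi(\gamma^2T). \tag{12}$$

*Proof.* Let $k_0:=0$, let $k_1<\dots<k_J\le N$ be the times at which $v_k<\underline v_{k-1}$, and let $k_{J+1}:=N+1$. Call $\{k\mid k_j\le k<k_{j+1}\}$ block $j$. Put
$$\mu_j:=v_{k_j},\qquad \tau_j:=\sum_{k\in\text{block }j}\frac{\eta_k}{\omega\mu_j},\qquad \varepsilon_j:=\frac1\omega\Big(1-\frac{\mu_{j+1}}{\mu_j}\Big)\quad(j<J).$$
The left side of (12) equals $\omega\sum_j\varepsilon_j$.

Take numbers $0<\psi_0\le\dots\le\psi_J$, to be chosen below. The weights $w_j:=\psi_j/(\omega\mu_j)$ are nondecreasing. Put $w_{-1}:=0$. Define $Y_0:=0$ and $Y_{k+1}:=Y_k+w_j\eta_ks_k$ for $k$ in block $j$. For such $k$, summation by parts gives
$$Y_k=\sum_{i\le j}(w_i-w_{i-1})(x_k-x_{k_i}).$$
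Moreover, $\langle s_k,x_k-x_{k_i}\rangle=\ell_k(x_{k_i})-\ell_k(x_k)\le\mu_i-\ell_k(x_k)$. Hence
$$\langle s_k,Y_k\rangle\le\sum_{i<j}\psi_i\varepsilon_i-w_j\big(\ell_k(x_k)-\mu_j\big).$$
Together with (11), this yields
$$\|Y_{k+1}\|^2-\|Y_k\|^2\le w_j\eta_k\Big(\psi_j+2\sum_{i<j}\psi_i\varepsilon_i\Big).$$
Let $W_j:=\sum_{i\ge j}\psi_i\tau_i$. Since $\langle Y_{N+1},u\rangle\ge\gamma W_0$, summing over $k$ gives
$$\gamma^2W_0^2\le\sum_{j\le J}\psi_j^2\tau_j+\sum_{j<J}2\psi_jW_{j+1}\varepsilon_j. \tag{13}$$

Now define
$$F(t):=\begin{cases}\gamma t&\text{if }0\le t\le1/(2\gamma^2),\\ \sqrt{t-1/(4\gamma^2)}&\text{otherwise.}\end{cases}$$
This function is increasing, concave and continuously differentiable. It satisfies $2FF'\le1$ and $F(t)^2\ge t-1/(4\gamma^2)$. Put $T_j:=\sum_{i\ge j}\tau_i$, so that $T_0=T$ and $T_{J+1}=0$, and choose
$$\psi_j:=\frac{F(T_j)-F(T_{j+1})}{\tau_j}.$$
By concavity, the $\psi_j$ are nondecreasing and $\psi_j\le F'(T_{j+1})$. Also $W_j=F(T_j)$, so $2\psi_jW_{j+1}\le1$. Finally, by the Cauchy–Schwarz inequality,
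$$\sum_j\psi_j^2\tau_j\le\int_0^TF'(t)^2\,dt\le\tfrac12+\tfrac14\log(1+4\gamma^2T).$$
Substituting these estimates in (13) gives $\sum_j\varepsilon_j\ge\chi(\gamma^2T)$. ∎

In the next two proofs, $N$ is any nonnegative integer smaller than $N(f)$. Then $\underline v_N>\log2$, and therefore
$$\log(v_0/\underline v_N)\le L+2. \tag{14}$$

### 4.2. The logarithmic composition

**Theorem 2.** *Let $\nu\ge1$. Iteration (3) is $\nu$-strongly attracting and satisfies, for every $f\in\mathcal E$,*
$$N(f)\le\frac{L}{-\log(1-\lambda\gamma^2)}+O(\log L).$$

*Proof.* The attraction property is Fact 1. Apply Proposition 3 with the tangent planes of $g$ and $\omega=\lambda$. Condition (11) holds because $\lambda v_k\le\lambda\underline v_k+2(v_k-\underline v_k)$. By (1), $\eta_k\ge\lambda\underline v_k$, so $T\ge N$.

Bound the convex function $t\mapsto-\log(1-t)$ from below by its tangent at $\lambda\gamma^2$, and apply this bound to each term on the left of (12). With (14), we obtain
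$$L+2\ge-N\log(1-\lambda\gamma^2)-\frac{\lambda\big(3+\log(1+4\gamma^2N)\big)}{4(1-\lambda\gamma^2)}.$$
This gives first $N=O(L)$ and then the stated bound. ∎

### 4.3. Projection onto an averaged tangent plane

The potential $\Phi$ in Section 3 lets a coefficient contribute until $r_i=2$, whereas projecting for a single sample stops near $r_i=1$. This suggests spreading the contribution of each gradient over many steps.

Let $\alpha:=\gamma^{4/3}$ and $\beta:=1-\alpha$. Let $\ell_0$ be the tangent plane of $g$ at $x_0$, and put
$$\ell_k:=\beta\ell_{k-1}+\alpha\big(g(x_k)+\langle g'(x_k),\cdot-x_k\rangle\big)\qquad(k\ge1).$$
With $-s_k$ denoting the gradient of $\ell_k$, define
$$x_{k+1}:=x_k+\lambda\frac{\ell_k(x_k)}{\|s_k\|^2}\,s_k. \tag{15}$$
Only one affine function has to be stored. For $\lambda=1$, this is the MoMo update of Schaipp et al. [6], applied to $g$ without a cap on the step size. Our contribution is the following bound.

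**Theorem 3.** *Let $\nu\ge1$. Iteration (15) is $\nu$-strongly attracting and satisfies, for every $f\in\mathcal E$,*
$$N(f)\le\frac{c_\nu(\gamma)}{2\gamma^2}\,L+O(\log L),\qquad c_\nu(\gamma):=\Big(1+\frac{\nu-1}{2}\gamma^{4/3}\Big)\frac{1+3\gamma^{2/3}}{1-\gamma^{4/3}}.$$

*Proof.* Put $A_k:=\ell_k(x_k)$, $Z_k:=\|s_k\|^2$, $\eta_k:=\lambda A_k/Z_k$, and $\hat\lambda:=1-\beta(1-\lambda)\in[\alpha,1]$. Each $\ell_k$ is a convex combination of tangent planes. Hence $\ell_k\le g$, $\langle s_k,u\rangle\ge\gamma$ and $\gamma^2\le Z_k\le1$.

Since $\ell_{k-1}(x_k)=(1-\lambda)A_{k-1}$ and $A_0=v_0$, induction gives
$$A_k=(1-\hat\lambda)A_{k-1}+\alpha v_k,\qquad A_k\ge\alpha\underline v_k/\hat\lambda>0\qquad(1\le k\le N). \tag{16}$$
Fact 1 now gives the attraction property.

Condition (11) holds with $\omega=2$, because $\eta_kZ_k=\lambda A_k\le2A_k$. By (12), (14) and $1-t\le-\log t$, we have $2\chi(\gamma^2T)\le L+2$. Thus
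$$T=\sum_{k=0}^N\frac{\eta_k}{2\underline v_k}\le\frac{L}{2\gamma^2}+O(\log L). \tag{17}$$
It remains to compare $N$ with $T$.

Convexity gives $\eta_{k-1}\langle-g'(x_k),s_{k-1}\rangle\le v_{k-1}-v_k$. Expanding the squared norm of $s_k=\beta s_{k-1}-\alpha g'(x_k)$, we obtain
$$0<Z_k-\alpha^2\le\beta^2Z_{k-1}\Big(1+\frac{2}{\beta\lambda}\cdot\frac{\alpha(v_{k-1}-v_k)}{A_{k-1}}\Big). \tag{18}$$

Put $\pi_k:=\alpha v_k/A_k>0$ and $q_k:=A_k/A_{k-1}$. By (16), $\pi_k=1-(1-\hat\lambda)/q_k$, so
$$(\pi_k-\hat\lambda)(1-q_k)=-(1-\hat\lambda)(1-q_k)^2/q_k\le0 .$$
Consequently
$$\frac{\alpha(v_{k-1}-v_k)}{A_{k-1}}=\pi_{k-1}-\pi_k+\pi_k(1-q_k)\le\pi_{k-1}-\pi_k-\hat\lambda\log q_k .$$
Take logarithms in (18), use $\log\beta\le-\alpha$ and $\log(1+t)\le t$, and sum over $1\le k\le N$. Since $\pi_0=\alpha$, we obtain
$$2\alpha N\le-\sum_{k=1}^N\log\Big(1-\frac{\alpha^2}{Z_k}\Big)+\log\frac{Z_0}{Z_N}+\frac{2}{\beta\lambda}\Big(\alpha+\hat\lambda\log\frac{A_0}{A_N}\Big).$$

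Here $\log(Z_0/Z_N)=O(1)$, and $\log(A_0/A_N)\le L+O(1)$ by (14) and (16). Furthermore, (16) gives
$$-\log\Big(1-\frac{\alpha^2}{Z_k}\Big)\le\frac{\alpha^2/Z_k}{1-\alpha^2/\gamma^2}\le\frac{\alpha\hat\lambda}{\lambda(1-\alpha^2/\gamma^2)}\cdot\frac{\eta_k}{\underline v_k}.$$
It follows that
$$N\le\frac{\hat\lambda}{\lambda}\Big(\frac{T}{1-\alpha^2/\gamma^2}+\frac{L}{\alpha\beta}\Big)+O(1).$$
Inserting (17), $\alpha=\gamma^{4/3}$ and $\hat\lambda/\lambda=1+\alpha(\nu-1)/2$ completes the proof. ∎

### 4.4. Attraction constants below one

For $\nu<1$, we first take constant steps on $g$, as in [7, 13], and then rescale the iterate once. The analysis of the first phase follows the perceptron argument [14]. The stopping test is chosen so that the rescaling also satisfies (2).

**Theorem 4.** *Let $0<\nu<1$ and $C_\nu:=3\cdot17^{(3+\nu)/(2-2\nu)}$. If $\sqrt\Lambda\ge2C_\nu\gamma^{-2}$, there is a deterministic $\nu$-strongly attracting first-order method that enters $C$ within $C_\nu\gamma^{-2}$ steps for every $f\in\mathcal E$.*

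*Proof.* Here $1<\lambda<2$. Put $\theta:=2/(1+\lambda)\in(2/3,1)$, $\eta:=\sqrt\Lambda$ and $R_k:=\Lambda-v_k$. Iterate $x_{k+1}=x_k-\eta g'(x_k)$ until the first $K\ge1$ with
$$R_K\ge\frac{\theta\|x_K\|^2}{K\eta}. \tag{19}$$
Then set $x_{K+1}:=(\Lambda/R_K)x_K$ and stop.

*Bound on $K$.* Let $\gamma_*:=\max_{\|w\|=1}\min_i\langle-a_i,w\rangle\in[\gamma,1]$ and $X_k:=\|x_k\|/\eta$. During the first phase,
$$\gamma_*k\le X_k\le k,\qquad R_k\le\min_i\langle-a_i,x_k\rangle\le\gamma_*\|x_k\|.$$
Convexity gives $\langle-g'(x_k),x_k\rangle\le v_0-v_k\le R_k+\eta$. Hence
$$X_{k+1}^2\le X_k^2+2R_k/\eta+3. \tag{20}$$
In particular, $X_{k+1}^2\le(X_k+\gamma_*)^2+3$, so $X_k\le\gamma_*k+\sqrt{3k}$ by induction.

Put $k_*:=\lceil\gamma_*^{-2}\rceil$ and suppose that $K>k_*$. Then $X_{k_*}^2\le8\gamma_*^2k_*^2$. While the test (19) fails, (20) and Bernoulli's inequality give
$$X_{k+1}^2\le(1+1/k)^{2\theta}X_k^2+3.$$
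Thus, for every integer $k$ with $k_*\le k\le K$,
$$\gamma_*^2k^{2-2\theta}\le\frac{X_k^2}{k^{2\theta}}\le8\gamma_*^2k_*^{2-2\theta}+3\sum_{j>k_*}j^{-2\theta}\le17\gamma_*^2k_*^{2-2\theta}.$$
In all cases $K\le17^{1/(2-2\theta)}k_*$. Since $2-2\theta=(2-2\nu)/(3+\nu)$ and $k_*\le2\gamma^{-2}$, we obtain $K+1\le C_\nu\gamma^{-2}$. Hence $K\eta\le\Lambda/2$.

*The first phase satisfies (2).* For $k\le K$, we have $R_k\le k\eta\le\Lambda/2$. Therefore $v_k\ge\Lambda/2\ge\eta$, and Fact 1 applies.

*The last step.* By (19), $R_K>0$. Put $t:=\Lambda/R_K\ge2$. Then
$$\sum_i e^{t\langle a_i,x_K\rangle}\le\Big(\sum_ie^{\langle a_i,x_K\rangle}\Big)^t=\rho,$$
so $x_{K+1}\in C$.

Every $y\in C$ satisfies $\langle-a_i,y\rangle\ge\Lambda$ for all $i$. Since $x_K/(K\eta)$ is a convex combination of the $-a_i$, we have $\langle x_K,y\rangle\ge K\eta\Lambda$. By (19) and $\|x_K\|\le K\eta\le\Lambda/2$,
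$$(t+\lambda-1)\|x_K\|^2\le\Big(\frac{1+\lambda}{2}+\frac{\lambda-1}{2}\Big)K\eta\Lambda\le\lambda\langle x_K,y\rangle .$$
This is (2) for $d_K=(t-1)x_K$. ∎

## 5. APPLICATION TO BOOSTING

In the boosting formulation of [1], the vector $-a_i$ lists the outputs of the base classifiers on sample $i$, multiplied by its label. The level $\rho$ is prescribed so that the loss is not suppressed indefinitely. The class $\mathcal E$ corresponds to real-valued base classifiers, normalized in the Euclidean norm.

Let $N_\nu(\gamma,\rho)$ be the smallest bound on $N(f)$ that a $\nu$-strongly attracting first-order method can guarantee over $\mathcal E$. Define $N_\nu^{\rm grad}(\gamma,\rho)$ in the same way for methods of gradient type. Theorems 1–4 give the following.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and $\nu>0$, and let $\rho\to0$, with $L=\log\log(1/\rho)$.*

1. *If $\nu\ge1$, then*
$$\frac{1-\gamma^2}{2\gamma^2}L-O(\log L)\le N_\nu(\gamma,\rho)\le\frac{c_\nu(\gamma)}{2\gamma^2}L+O(\log L),$$
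*where $c_\nu(\gamma)\to1$ as $\gamma\to0$.*
2. *If $\nu\ge1$, then*
$$N_\nu^{\rm grad}(\gamma,\rho)=\frac{L}{-\log(1-\lambda\gamma^2)}+O(\log L),$$
*and iteration (3) attains this estimate.*
3. *If $\nu<1$, then $\gamma^{-2}-1\le N_\nu(\gamma,\rho)\le C_\nu\gamma^{-2}$ for all sufficiently small $\rho$.*

For comparison, the standard subgradient projection is
$$T_{sp(f)}(x)=x-(1-e^{-g(x)})\frac{g'(x)}{\|g'(x)\|^2}\qquad(x\notin C).$$
By convexity it lowers $g$ by less than one, so it needs at least $\Lambda-\log2$ steps on every instance. For $\nu=1$, the leading worst-case terms, as $\rho\to0$ and then $\gamma\to0$, are as follows.

| Method | Number of steps |
|---|---|
| Standard subgradient projection | at least $\log(1/\rho)$ |
| Logarithmic composition [1], optimal among gradient-type methods | $\gamma^{-2}\log\log(1/\rho)$ |
| Averaged tangent plane (15), optimal among all 1-strongly attracting methods | $\tfrac12\gamma^{-2}\log\log(1/\rho)$ |

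**Remark 2.** The hard data set depends on $\rho$, and we do not claim the lower bounds for base classifiers restricted to the values $\pm1$. For fixed $\gamma$, the exact leading coefficient in statement 1 remains undetermined between the two stated values.

## 6. CONCLUSION

We bounded the worst-case improvement available over the logarithmically composed subgradient projection, for separable exponential-type functions at small levels. Among 1-strongly attracting methods, changing the composition or the step length cannot improve the leading term. Using past gradients improves it by a factor of at most $2/(1-\gamma^2)$, and one averaged tangent plane approaches the factor two for small margins. The double logarithmic growth in $1/\rho$ can be removed exactly when the attraction constant is smaller than one.

## REFERENCES

[1] M. Yamagishi and I. Yamada, "An improvement of subgradient projection operator by composing monotonic functions."

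[2] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 3, pp. 14–29, 1969.

[3] J.-L. Goffin, "The relaxation method for solving systems of linear inequalities," *Mathematics of Operations Research*, vol. 5, no. 3, pp. 388–414, 1980.

[4] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Mathematics of Operations Research*, vol. 26, no. 2, pp. 248–264, 2001.

[5] N. Devanathan and S. Boyd, "Polyak minorant method for convex optimization," arXiv:2310.07922, 2023.

[6] F. Schaipp, R. Ohana, M. Eickenberg, A. Defazio, and R. M. Gower, "MoMo: Momentum models for adaptive learning rates," in *Proc. ICML*, 2024.

[7] R. Zhang, J. Wu, L. Lin, and P. L. Bartlett, "Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes," arXiv:2504.04105, 2025.

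[8] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria," arXiv preprint, 2024.

[9] C. He, W. Gao, B. Jiang, M. Udell, and S. Zhang, "New results on the Polyak stepsize: Tight convergence analysis and universal function classes," arXiv:2512.06231, 2025.

[10] C. H. J. Pang, "First order constrained optimization algorithms with feasibility updates," arXiv:1506.08247, 2015.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[13] Z. Ji and M. Telgarsky, "Characterizing the implicit bias via a primal-dual analysis," in *Proc. Algorithmic Learning Theory*, 2021.

[14] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symposium on the Mathematical Theory of Automata*, vol. 12, pp. 615–622, 1962.
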